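# THE EXACT STEP SIZE THRESHOLD FOR KURTOSIS ICA WITH SYMMETRIC ORTHOGONALIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When its step size is large, gradient ascent with symmetric orthogonalization no longer keeps every critical point of an ICA contrast stationary. We find exactly where this begins for the population kurtosis contrast, with $n$ outputs and $p\ge n$ independent sources whose kurtoses are positive with maximum $\kappa$. For $n\ge6$, every step size below $n^2/(4\kappa(n^2-6n+4))$ gives a full-rank update everywhere and keeps all critical points stationary. Up to signs and permutations, the bound is attained only by one Householder reflection acting on sources of kurtosis $\kappa$. For $n\le5$ there is no restriction. We also show that, for $n=p\ge6$, no finite step size has the same stationary points as the fixed point algorithm for all choices of kurtoses. Finally, for 36 sources of equal kurtosis, we construct fixed point iterates that have a full-rank gradient at every step but whose limit violates the stationarity condition.

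***Index Terms—*** Independent Component Analysis, Symmetric Orthogonalization, Step Size, Hadamard Powers, Householder Reflection

## 1. INTRODUCTION

FastICA [1] and related Independent Component Analysis (ICA) algorithms alternate a gradient update with a return to the orthogonal matrices. Regalia and Kofidis [2] proved monotonicity for single source extraction. Erdogan [3] treated simultaneous extraction, assuming a full-rank gradient. He showed that the smallest eigenvalue of the Lagrange multiplier matrix decides whether a critical point is stationary (see also [5]). His Example 3 is a $7\times7$ critical point of the kurtosis contrast that stops being stationary when the step size exceeds $49/44$. The journal version [4] studies a family of such points built from Householder reflections.

Later work has concentrated on maxima. For equal kurtoses, Zhai et al. [6] viewed the fixed point algorithm as gradient ascent with infinite step size and proved local cubic convergence. Boumal [7] and Jin [8] showed that all local maxima are then separating. These results do not say how negative the multiplier can be. To our knowledge, the only available guarantee is the step size bound $1/(4\kappa)$, which follows from Schur's norm inequality for Hadamard products [9].

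In this article we prove the sharp bound in every dimension, for all positive kurtoses. It shows that Example 3 of [3] is the unique worst case: $49/44$ is the threshold for *all* critical points with seven outputs and $\kappa=1$. We then determine the full range of the smallest multiplier eigenvalue in the square case. Lastly, we show that the convergence theorem of [3] fails if its rank assumption is imposed only along the iterates.

## 2. ICA SETUP

The $p$ sources are independent, with zero mean, unit variance and kurtoses $\kappa_j>0$. We put $K=\mathrm{diag}(\kappa_j)$ and $\kappa=\max_j\kappa_j$. After prewhitening, the overall mapping from the sources to $n\le p$ outputs is a matrix $G\in\mathbb R^{n\times p}$ with $GG^T=I$. The setting of [3] is $n=p$. The contrast and its gradient are

$$\mathcal J(G)=\sum_{i,j}\kappa_jG_{ij}^4,\qquad \Delta=4G^{\odot3}K,$$

where $\odot3$ denotes the entrywise cube. For $X$ of full row rank, let $\mathcal M_O(X)=(XX^T)^{-1/2}X$. We consider

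- *gradient ascent:* $G\mapsto\mathcal M_O(G+\mu\Delta)$, with $\mu>0$;
- *the fixed point algorithm:* $G\mapsto\mathcal M_O(\Delta)$.

A point $G$ is *critical* if $\Delta=SG$ with $S$ symmetric. For $n=p$, the multiplier $S$ is similar to the matrix $G^T\Delta$ used in [3].

A point is *stationary* if its update matrix has full rank and is mapped back to it. Now $\mathcal M_O(X)=G$ exactly when $X=PG$ with $P\succ0$. Hence the stationary points are the critical points with

$$I+\mu S\succ0\ \ \text{(gradient ascent)},\qquad S\succ0\ \ \text{(fixed point)}.\tag{1}$$

These are Theorems 2 and 3 of [3], except that the former also admits a singular $I+\mu S$, where the orthogonalization is not unique.

We define

$$\ell_n=1-\frac6n+\frac4{n^2},\qquad \mu_n=\frac1{4\kappa\ell_n}\qquad(n\ge6),$$

and $\ell_n=0$, $\mu_n=\infty$ for $n\le5$. Let $R_n=I-\frac2n\mathbf 1\mathbf 1^T$. We say that $G$ is of *Householder type* if signed permutations of its rows and columns bring it to $[R_n\ \ 0]$.

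## 3. STEP SIZE PROPERTIES OF SYMMETRIC ICA ALGORITHMS

We first prove a rank theorem for entrywise cubes and derive the threshold from it. We then look at larger step sizes and at the fixed point algorithm.

### 3.1. A Sharp Rank Theorem for Entrywise Cubes

A left null vector of the update matrix imposes one cubic equation on each column of $G$. We will reduce this equation to four scalars and use orthogonality to show that it cannot hold for all columns. The extremal columns have one negative entry and $n-1$ equal positive entries, as in Wilkins' bound on sample skewness [10].

In this subsection $n\ge5$, $N=n-1$, $\ell=\ell_n$ and $A_*=1-2/n$. For $A,u,W>0$ and $0<\tau<1$, put $z=1+A$ and

$$E_1=\frac{z^3}{NW}-A\tau,\qquad E_2=\frac{z^3}{N^2}-A^3,\qquad E_3=\frac{z^3}{N(1-\tau)}-Au.$$

We call $(A,u,\tau,W)$ *admissible* if $A^2\le u\tau$ and $z^2\le W(1-\tau)$. In that case

$$E_1\ge\frac{\Phi(A)}W-A,\qquad \Phi(A)=\frac{(1+A)^2(1+nA)}N,\tag{2}$$

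with equality when $\tau=1-z^2/W$.

**Lemma 1.** *Let $w,g\in\mathbb R^n$ satisfy $w\ge0$, $\|g\|=1$ and $w^Tg=1$. Put $a_i=w_ig_i$, $\mathcal I=\{i:a_i>0\}$ and*

$$A^2=\sum_{i\notin\mathcal I}a_i^2,\qquad u=\sum_{i\notin\mathcal I}w_i^2,\qquad \tau=\sum_{i\notin\mathcal I}g_i^2.$$

*If $A>0$ and $W\ge\sum_{\mathcal I}w_i^2$, then $(A,u,\tau,W)$ is admissible, and*

$$\sum w_ig_i^3\ge E_1,\quad\sum w_i^3g_i^3\ge E_2,\quad\sum w_i^3g_i\ge E_3,\quad\sum a_i^2\ge A^2+\frac{z^2}N.$$

*If the first inequality is an equality and $(A,u,W)=(A_*,1,N)$, then $w=\mathbf 1$ and $-g$ is a column of $R_n$.*

*Proof:* We have $|\mathcal I|\le N$ and $\sum_{\mathcal I}a_i=1+\sum_{i\notin\mathcal I}|a_i|\ge z$. Also $A^2\le u\tau$ termwise. The Cauchy–Schwarz inequality on $\mathcal I$ gives $z^2\le W(1-\tau)$ and the fourth inequality. Hölder's inequality gives

$$z^3\le NW\sum_{\mathcal I}w_ig_i^3,\qquad z^3\le N^2\sum_{\mathcal I}w_i^3g_i^3,\qquad z^3\le N(1-\tau)\sum_{\mathcal I}w_i^3g_i.$$

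Outside $\mathcal I$ we have $|a_i|\le A$, so the corresponding sums there are at least $-A\tau$, $-A^3$ and $-Au$.

In the equality case, $|\mathcal I|=N$, $\sum_{\mathcal I}w_i^2=N$, $\sum_{\mathcal I}a_i=z$, and both $w$ and $g$ are constant on $\mathcal I$. Thus $w_i=1$ and $g_i=2/n$ there. The remaining index has $w_i=1$ and $g_i=-A_*$. □

The next lemma uses a parameter $c$, defined by

| $n$ | 5 | 6 | 7 | 8 | 9 | $\ge10$ |
|---|---|---|---|---|---|---|
| $c$ | $4/3$ | $3/5$ | $11/49$ | $1/11$ | $3/137$ | $0$ |

**Lemma 2.** *Let $(A,u,\tau,W)$ be admissible with $W=n-u$. If $n\ge10$, assume also that $A\le A_*$. Then $1+cE_3>0$ and*

$$F:=E_1+cE_2+\ell(1+cE_3)\ge0.$$

*Equality requires $n\ge6$, $A=A_*$ and $u=1$.*

*Proof:* Admissibility gives $z^2\le(n-u)(1-A^2/u)$, that is,

$$u+2A+nA^2/u\le N.\tag{3}$$

Inserting $A^2/u\ge2A_*A-A_*^2u$ yields

$$u\ge\frac{n(2A-1)}{n-4}.\tag{4}$$

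By (3), $u\le N-2A$, so

$$-E_3\le A(N-2A)-\frac{1+3A+3A^2}N\le\frac{(N^2-3)^2}{4N(2N+3)}-\frac1N.$$

For $n=5,\dots,9$, the right side is below $0.72$, $1.662$, $2.86$, $4.31$ and $6$, respectively. Each of these is less than $1/c$, which proves $1+cE_3>0$. We treat $F$ in three cases.

*Case 1: $n=5$.* From (2) and $1/W\ge1/n+u/n^2$,

$$F\ge f(A)+\frac{u\Phi(A)}{25},\qquad f(A)=\frac2{15}-\frac25A+\frac45A^2-A^3.$$

The function $f$ is decreasing and $f(1/2)=1/120$, so $F>0$ for $A\le1/2$. By (3), $A\le2/(1+\sqrt5)<5/8$. On $[1/2,5/8]$ we have $f'>-0.58$, while (4) and $\Phi(1/2)=63/32$ give $u\Phi/25\ge0.78(A-1/2)$. Hence $F>0$ there too.

*Case 2: $6\le n\le9$ and $A\le0.36$.* The values of $c\ell n^2$ are $12/5$, $121/49$, $20/11$ and $93/137$. In each case,

$$\frac{\Phi(A)}A\ge\frac{(1+2A)(1+nA)}{NA}\ge\frac{n+2+2\sqrt{2n}}N\ge c\ell n^2.$$

Using (2), $1/W\ge1/n+u/n^2$ and $E_3\ge z^3/N-Au$, we can therefore drop the terms in $u$:

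$$F\ge\ell-A+\frac{\Phi(A)}n+cE_2+\frac{c\ell z^3}N.$$

On $[0,0.36]$, the last three terms have derivatives at most $0.66$, $0.14$ and $0.08$, so the right side is decreasing. Its values at $0.36$ exceed $0.011$, $0.045$, $0.091$ and $0.134$ for $n=6,7,8,9$. Thus $F>0$.

*Case 3: $6\le n\le9$ and $A>0.36$, or $n\ge10$.* Here substitution gives

$$NAz\ge c\ell n^2,\qquad z^2>c\ell N^2.\tag{5}$$

As a function of $\Gamma=1-\tau\ge z^2/W$, the quantity $F$ has derivative

$$A-\frac{c\ell z^3}{N\Gamma^2}\ge A-\frac{c\ell W^2}{Nz}\ge0.$$

We may therefore take $\Gamma=z^2/W$. Then $1/W\ge(N+u-1)/N^2$ gives

$$F\ge\ell-A+\frac{\Phi(A)}N+c(E_2+\ell)+(u-1)\Big(\frac zN+A\Big)\Big(\frac{z^2}{N^2}-c\ell\Big).\tag{6}$$

The coefficient of $u-1$ is positive by (5). Write $A=A_*+N\varepsilon$ and $\gamma=2n/(n-4)$. Then $z/N=2/n+\varepsilon$ and $z/N+A=1+n\varepsilon$, and (4) reads $u-1\ge\gamma N\varepsilon$. Expanding (6), we obtain

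$$F/N\ge L\varepsilon+\varepsilon^2(q_0+q_1\varepsilon+q_2\varepsilon^2),$$

where

$$L=\frac{(12n-n^2-24)-c(5n^2-36n+56)}{n(n-4)},$$

$$q_0=5-3c(n-3)+\gamma\Big(\frac8n-nc\ell\Big),\quad q_1=n-cn(n-2)+5\gamma,\quad q_2=\gamma n.$$

For $6\le n\le9$, the choice of $c$ makes $L=0$. The quadratic factor is positive, because $q_1^2<4q_0q_2$ by the following bounds:

| $n$ | 6 | 7 | 8 | 9 |
|---|---|---|---|---|
| $q_0\ge$ | 5.2 | 5.9 | 6.7 | 7.5 |
| $0<q_1\le$ | 21.6 | 22.5 | 23.7 | 25.7 |
| $q_2\ge$ | 36 | 32.6 | 32 | 32.4 |

For $n\ge10$, we have $L<0$ and $\varepsilon\le0$. The quadratic factor equals $5+n\varepsilon+\gamma(8/n+5\varepsilon+n\varepsilon^2)$. This is positive, since $1+n\varepsilon>0$ and the bracket has negative discriminant.

In both ranges $F\ge0$. Equality forces $\varepsilon=0$, and then (4) and (6) force $u=1$. □

**Theorem 1.** *Let $n\ge1$, let $G\in\mathbb R^{n\times p}$ satisfy $GG^T=I$, and let $D=\mathrm{diag}(d_j)$ with all $d_j\ge\ell_n$. Then $G^{\odot3}+GD$ has rank less than $n$ if and only if $n\ge6$, $G$ is of Householder type, and $d_j=\ell_n$ on its nonzero columns.*

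*Proof:* For $n\ge6$, we have $\mathbf 1^TR_n^{\odot3}=\ell_n\mathbf 1^T$ and $\mathbf 1^TR_n=-\mathbf 1^T$. This proves sufficiency.

For necessity we may assume $n\ge5$, by taking a direct sum with an identity matrix. Let $x\ne0$ be a left null vector, and change the signs of rows so that $x\ge0$. Write the nonzero columns of $G$ as $\pm\rho_jg^{(j)}$, with $\|g^{(j)}\|=1$ and $0<\rho_j\le1$. Then

$$\sum_ix_i\big((g_i^{(j)})^3+\delta_jg_i^{(j)}\big)=0,\qquad\delta_j=d_j/\rho_j^2\ge\ell,\tag{7}$$

$$\sum_j\rho_j^2g^{(j)}g^{(j)T}=I,\qquad\sum_j\rho_j^2=n.\tag{8}$$

Suppose that $w\ge0$, that $w+cw^{\odot3}$ is a positive multiple of $x$, and that $w^Tg^{(j)}=1$. The number $A$ of Lemma 1 is then positive, since otherwise the sum in (7) would be positive. Hence Lemma 1 and (7) give

$$0\ge E_1+cE_2+\delta_j(1+cE_3).\tag{9}$$

Suppose further that $\|w\|^2\le n$, and that $A\le A_*$ if $n\ge10$. Taking $W=n-u$ and applying Lemma 2, we see that every inequality used is an equality. Therefore

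$$n\ge6,\qquad w=\mathbf 1,\qquad\delta_j=\ell,\qquad -g^{(j)}\text{ is a column of }R_n.\tag{10}$$

It suffices to establish (10) for every $j$. Indeed, $\delta_j=\ell>0$ forces $\rho_j=1$ and $d_j=\ell$. By (8), the nonzero columns then form an orthonormal basis, so $G$ is of Householder type.

*The range $5\le n\le9$.* For $t>0$, define $w\ge0$ by $w+cw^{\odot3}=tx$. By continuity, we can choose $t$ so that $\max_j|w^Tg^{(j)}|=1$. By (8), $\|w\|^2\le n$. Hence (10) holds for any maximizing $j$, after a choice of the sign of $g^{(j)}$. In particular $\|w\|^2=n$, and (8) now shows that every $j$ is maximizing.

*The range $n\ge10$.* Normalize $\|x\|=1$, and choose signs so that $y_j=x^Tg^{(j)}\ge0$. For $y_j>0$, apply Lemma 1 to $w=x/y_j$ with $W=\sum_{\mathcal I}w_i^2$. This gives admissible tuples $(A_j,u_j,\tau_j,W_j)$ with $u_j+W_j=y_j^{-2}$. By (2) and (9), they satisfy

$$A>\ell,\qquad W\ge\frac{\Phi(A)}{A-\ell}.\tag{11}$$

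The admissible tuples satisfying (11) form a convex set. Indeed, $A^2/\tau$ and $z^2/W$ are convex, and so is $\Phi(A)/(A-\ell)$, because $\Phi$ has nonnegative coefficients in powers of $A-\ell$.

Average the tuples with the weights $\rho_j^2y_j^2$, which sum to one. The average $(\bar A,\bar u,\bar\tau,\bar W)$ is admissible, satisfies (11), and has

$$\bar u+\bar W=\sum_{y_j>0}\rho_j^2\le n.\tag{12}$$

Let $m(A)=A^2+(1+A)^2/N$. The fourth inequality of Lemma 1 gives

$$m(\bar A)\le\sum_j\rho_j^2y_j^2\,m(A_j)\le\sum_{i,j}x_i^2G_{ij}^2=1=m(A_*),\tag{13}$$

so $\bar A\le A_*$.

Now enlarge $\bar W$ to $W=n-\bar u$, and enlarge $\bar\tau$ to $1-(1+\bar A)^2/W$. The resulting tuple is admissible, and it has $F\le0$ by (2) and (11). Lemma 2 yields $\bar A=A_*$ and $\bar u=1$.

Since $\Phi(A_*)/(A_*-\ell)=N$, equality holds in (12). Thus $\bar W=N$ and every $y_j$ is positive. Strict convexity in (13) gives $A_j=A_*$ for all $j$. By (11), $W_j\ge N$, so $W_j=N$. Admissibility then gives $\tau_j\le A_*^2$ and $u_j\ge1$, so $u_j=1$. Hence $\|x/y_j\|^2=n$, and (10) holds for every $j$. □

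### 3.2. The Step Size Threshold

**Theorem 2.** *In the setup of Section 2:*

*(a) If $0<\mu<\mu_n$, then $G+\mu\Delta$ has full rank at every $G$, and the stationary points of gradient ascent are exactly the critical points. If $n\le5$, then $\Delta$ has full rank everywhere, and the stationary points of the fixed point algorithm are also exactly the critical points.*

*(b) If $n\ge6$, every critical point satisfies*

$$\lambda_{\min}(S)\ge-\frac{4\kappa(n^2-6n+4)}{n^2}.$$

*Equality holds exactly when $G$ is of Householder type and the $n$ sources that it mixes all have kurtosis $\kappa$.*

*(c) If $n=p\ge6$ and $K=\kappa I$, then for every $\mu\ge\mu_n$ the matrix $G+\mu\Delta$ is singular at some orthogonal $G$. The same is true of $\Delta$.*

*Proof:* We have $G+\mu\Delta=4\mu(G^{\odot3}+GD)K$ with $D=(4\mu K)^{-1}$. By Theorem 1, this matrix has full rank for $\mu<\mu_n$. When $n\le5$, we may also take $D=0$.

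At a critical point, the matrix equals $(I+\mu S)G$. Thus $I+\mu S$ is nonsingular for all $0\le\mu<\mu_n$, and hence positive definite. When $n\le5$, this and the nonsingularity of $S$ give $S\succ0$. With (1), we obtain (a) and the inequality in (b). The equality case is Theorem 1 at $\mu=\mu_n$.

For (c), note that

$$R_n^{\odot3}=\Big(1-\frac6n+\frac{12}{n^2}\Big)I-\frac8{n^3}\mathbf 1\mathbf 1^T.$$

So $R_n$ is critical, and its multiplier has the simple eigenvalue $-1/\mu_n$, with all other eigenvalues positive. Therefore $\det(I+\mu\Delta G^T)\le0$ at $G=R_n$. This determinant is positive at $\mathrm{diag}(-1,1,\dots,1)$, which lies in the same component of the orthogonal group. Hence it vanishes somewhere. The same argument applies to $\det(\Delta G^T)$. □

**Example 1:** The matrix in Example 3 of [3] is $R_7$ up to signs and permutations, and $\mu_7=49/44$ when $\kappa=1$. No critical point with seven outputs loses stationarity at a smaller step size, whatever the number of sources and however their kurtoses are distributed in $(0,1]$.

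**Example 2:** The fourth-moment contrast $\sum_iE(Gs)_i^4$, where $s$ is the source vector, is convex. Its gradient at an orthogonal $G$ is $12G+\Delta$, so its fixed point algorithm is gradient ascent with $\mu=1/12$. For $n=p$ and $K=\kappa I$, it satisfies the full-rank assumption of [3] exactly when $\kappa\ell_p<3$.

In the square case, the lower bound is the only constraint on a negative smallest eigenvalue:

**Theorem 3.** *Let $n=p\ge6$. As $K$ and the critical point vary, $\lambda_{\min}(S)/\kappa$ takes exactly the values in $[-4\ell_p,4]$.*

*Proof:* The diagonal entries of $S$ are at most $4\kappa$, so Theorem 2 confines the values to this interval. The point $G=I$ realizes $(0,4]$.

For the rest, let $G=I-2vv^T$, where $v\ge0$, $v_2^2=\dots=v_p^2=t$, $v_1^2=s=1-Nt$, and $t\in[1/p,1/N]$ with $N=p-1$. Put $h(t)=1-6t+12t^2\ge1/4$ and $\alpha=\sum v_i^4\le t$. Then

$$G^{\odot3}=\mathrm{diag}(h(v_i^2))-8v^{\odot3}(v^{\odot3})^T.$$

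For $j\ge2$, the $(1,j)$ and $(j,1)$ entries of $G^TG^{\odot3}$ are $-2v_1v_jH_1$ and $-2v_1v_jH_2$, where

$$H_1=4st+h(t)-8\alpha t=1-10t+12pt^2-8Npt^3,$$

$$H_2=4st+h(s)-8\alpha s\ge\tfrac14-4st>0.$$

Whenever $H_1>0$, the matrix $G$ is therefore critical for $K=\mathrm{diag}(H_1/H_2,1,\dots,1)$. At $t=1/p$ we have $G=R_p$ and $K=I$.

If $p\ge7$, then $H_1\ge1-10t+4pt^2>0$ throughout. At $t=1/N$ we reach $G=1\oplus R_{p-1}$ with $\kappa=1$. By continuity, all values in $[-4\ell_p,-4\ell_{p-1}]$ occur.

If $p=6$, restrict to $t\in[1/6,7/36]$, where $H_1$ is decreasing and exceeds $0.013$. The sign of $\det G^{\odot3}$ is that of $1-\sum_i8v_i^6/h(v_i^2)$. This is positive at $t=1/6$ and negative at $t=7/36$. Since $\det G=-1$, we get $\det S>0$ at $t=7/36$.

The symmetric matrix $G^T\Delta$ acts as $4h(t)I$ on $\{e_1,\mathbf 1\}^\perp$ and has a positive $(1,1)$ entry. It therefore has at least five positive eigenvalues, so $S\succ0$ at $t=7/36$. Hence all values in $[-4\ell_6,0]$ occur. Direct sums with identity matrices carry these intervals to every larger $p$. □

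In particular, fix $\kappa$ and any finite $\mu$. For $n=p\ge6$, there are kurtoses and a critical point with $-1/\mu<\lambda_{\min}(S)<0$. That point is stationary for gradient ascent but not for the fixed point algorithm.

### 3.3. Convergence of the Fixed Point Algorithm to a Singular Limit

Theorem 4 of [3] concludes that the fixed point algorithm for a convex contrast converges to a point with $S\succ0$. By Theorem 2(c), its full-rank assumption fails for equal kurtoses when $p\ge6$. We now show that the conclusion can fail as well, even when the iterates never meet a singular gradient. The construction substitutes a Paley matrix [11] into an orthogonal design, a classical device [12].

**Theorem 4.** *Let $n=p=36$ and $K=I$. There is an orbit of the fixed point algorithm along which every gradient is nonsingular, and which converges to a critical point whose multiplier has rank $32$. For $n=p=36^r$, there is such an orbit with limiting rank $32^r<p^{0.97}$.*

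*Proof:* In dimension nine, let $P=\mathbf 1\mathbf 1^T/9$ and $\Pi=I-P$. Let $Q_{\xi\zeta}=\chi(\xi-\zeta)/3$, where $\chi$ is the quadratic character of $\mathbb F_9$. Then $Q=Q^T$, $QP=0$, $Q^2=\Pi$ and $Q^{\odot3}=Q/9$. With $Y=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$, put

$$U_1=Y\otimes I_2,\qquad U_2=\mathrm{diag}(1,-1)\otimes Y.$$

These are anticommuting skew-symmetric signed permutation matrices, and $I_4,U_1,U_2$ have disjoint supports. Define

$$X(a,b_1,b_2;e)=I_4\otimes(a\Pi-eP)+(b_1U_1+b_2U_2)\otimes Q.$$

Then $XX^T=I_4\otimes\big((a^2+b_1^2+b_2^2)\Pi+e^2P\big)$. So for $e>0$, the map $\mathcal M_O$ normalizes the nonzero vector $(a,b_1,b_2)$ and replaces $e$ by $1$.

Let $G=X(a,b_1,b_2;1)$, where $(a,b_1,b_2)$ is a positive unit vector. The diagonal blocks of $G$ have entries $(8a-1)/9$ on the diagonal and $-(1+a)/9$ elsewhere. Hence

$$9G^{\odot3}=X\Big(\frac{19a^3-7a^2+a}3,\ b_1^3,\ b_2^3;\ \frac{8(1+a)^3-(8a-1)^3}{81}\Big).\tag{14}$$

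The first argument is positive, and the last is positive exactly when $a<1/2$. In that case the gradient is nonsingular and the next iterate has the same form.

In the coordinates $\eta=b_2/b_1$ and $T=\sqrt{1-a^2}/a$, the update is

$$\eta\mapsto\eta^3,\qquad T\mapsto\omega(\eta)\,T^3\frac{3a^2}{19a^2-7a+1},\qquad\omega(\eta)^2=1-\frac{3\eta^2}{(1+\eta^2)^2}.$$

The fraction in the update of $T$ is at least $1/3$ for $a\in[1/5,1/2]$. It equals $1/3$ at $a=1/2$, that is, at $T=\sqrt3$.

Fix $\eta_0\in(0,1)$. The numbers $\omega_k=\omega(\eta_0^{3^k})$ lie in $(1/2,1)$ and increase to $1$. Let $I_k=[\sqrt3,\sqrt3/\omega_k]$, on which $a\in[1/5,1/2]$. The $k$th update formula sends the left endpoint of $I_k$ to $\omega_k\sqrt3<\sqrt3$. It sends the right endpoint to at least $\sqrt3/\omega_k^2\ge\sqrt3/\omega_{k+1}$. Its image therefore contains $I_{k+1}$.

By nested compactness, some $T_0$ has $T_k\in I_k$ for all $k$. No $T_k$ equals $\sqrt3$, since the next value would then leave $I_{k+1}$. Thus $a_k<1/2$ for all $k$, and we have an orbit with nonsingular gradients. It converges to

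$$G_*=X(1/2,\sqrt3/2,0;1).$$

By (14), the gradient there is $SG_*$ with $S=\frac13I_4\otimes\Pi$, which has rank $32$.

Both entrywise cubing and $\mathcal M_O$ commute with Kronecker products. The Kronecker powers of this orbit give the second claim. □

The limit is not a point where the algorithm has run out of progress. The orthogonal matrix $G'=X(1/2,\sqrt3/2,0;-1)$ also satisfies $\Delta=SG'$ for the gradient $\Delta$ at $G_*$, so it is a valid output of an SVD-based update from $G_*$. Strict convexity gives $\mathcal J(G')>\mathcal J(G_*)$. The starting point in Theorem 4 is specially chosen, and the theorem makes no claim about random initialization.
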